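# The Learning Exponent of Variable Length Markov Chains for Discretized Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretizing a real-valued time series usually destroys the Markov property, and every branch of the resulting context tree may be infinite. We determine how fast variable length Markov chains learn such a process and when variable length helps. Assume that the transition probabilities are bounded away from zero and forget the past geometrically. Then the best polynomial rate for the mean squared error of a tree with empirical transition probabilities is determined by a pressure function, and the context algorithm attains this exponent with its usual cutoff.

For hidden Markov processes of infinite order with a positive transition matrix, the best fixed-order chain is slower by a power of the sample size whenever there are at most four hidden states. This also holds for generic parameters with any number of states, but it fails in an example with five states. The same gain holds for every Gaussian AR(1) process with nonzero coefficient and a symmetric interval discretizer. With the sign discretizer, the exponent of fixed-order chains tends to zero as the coefficient tends to one, while that of the context algorithm stays bounded away from zero.

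Heading: Learning exponent of variable length Markov chains

## 1 Introduction

Bühlmann (1999) and Bühlmann and Ferrari (2003) forecast a stationary real-valued series $Y_t$ through a discretized version $X_t=q(Y_t)\in\{0,\dots,N-1\}$. In the dynamic combination of models, the forecast is

$$\sum_{x=0}^{N-1}m_x(Y_{t-1},Y_{t-2},\dots)\,\mathbb P[X_t=x\mid X_{t-1},X_{t-2},\dots],\tag{1.1}$$

with local models $m_x$. The weights are estimated by a variable length Markov chain (VLMC), fitted with the context algorithm of Rissanen (1983) and Bühlmann and Wyner (1999).

The usual argument for a VLMC is that a tree saves parameters when the memory is short after most pasts. This argument is not available in (1.1). Even for a Gaussian AR(1) process, no finite string of symbols makes the more remote past irrelevant, so the true tree is the full infinite one. Two questions are therefore basic to the method. At what rate are the weights learned? And is anything gained over an ordinary Markov chain of growing order?

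We answer the first question for all processes with positive, geometrically continuous transition probabilities. The optimal exponent is $1-s_*$, where $s_*$ is determined by a pressure function, and the context algorithm attains it without any bound on the depth (Theorem 3.1). If the pressure exists as a finite limit, fixed-order chains attain the same exponent precisely when the pressure is a straight line starting at $\log N$ (Theorem 3.2).

The main work is to show that this seldom happens. For hidden Markov processes with a positive transition matrix, it forces an algebraic identity which needs at least five hidden states, and five states are enough (Theorem 4.1). For symmetrically discretized Gaussian AR(1) processes with nonzero coefficient, it never happens. With the sign discretizer, the ratio of the two exponents diverges near the unit root (Theorem 5.1).

Ferrari and Wyner (2003) proved consistency of the context algorithm for processes with infinite memory. Csiszár and Talata (2010) gave upper bounds on rates for Markov approximations of growing order. The closest statistical results are the oracle inequalities of Garivier and Lerasle (2011) and Belloni and Oliveira (2017). They compare a selected tree with the best tree, and the latter paper derives rates from continuity bounds and for renewal processes. They do not evaluate the best tree for hidden Markov or discretized processes, and we know of no earlier result of the type of Theorems 4.1 and 5.1.

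Several tools come from other fields. Splitting cells with a large local error is standard in adaptive approximation; see Binev et al. (2005). Pressure equations describe quantization rates of fractal measures (Lindsay and Mauldin, 2002), and Jurgens and Crutchfield (2021) study dimensions of the set of filtering distributions. Atar and Zeitouni (1997) express the forgetting of a filter through its two leading Lyapunov exponents. Our treatment of matrix pressures follows Feng and Käenmäki (2011). For related rigidity phenomena see Protasov and Voynov (2017) and Morris (2018). Morris and Sert (2023) use Zariski closures to exclude Bernoulli equilibrium states.

## 2 Discretized processes and their context trees

### 2.1 The processes

Let $\{X_t:t\in\mathbb Z\}$ be stationary with values in $\mathcal X=\{0,\dots,N-1\}$, $N\ge2$. We write words in time order, so that $yw$ extends the word $w$ by one symbol into the past. The length of $w$ is $|w|$, its probability is $P(w)$, and $[w]$ is the set of infinite pasts $\xi$ ending in $w$.

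Let $p(\xi)=(p(x|\xi))_{x\in\mathcal X}$ be the vector of weights in (1.1), and let $p(w)$ be the corresponding vector given only $w$. For vectors, $|\cdot|$ is the Euclidean norm. Our standing assumption is the following.

**(A)** There are $p_*>0$, $\rho\in(0,1)$ and $C_0<\infty$ such that $p(x|\xi)\ge p_*$ for all $x,\xi$, and $|p(\xi)-p(\xi')|\le C_0\rho^k$ whenever $\xi$ and $\xi'$ share their last $k$ symbols.

**Example 1.** Let $Y_t=m(Y_{t-1},\dots,Y_{t-r})+\varepsilon_t$, with $m$ bounded and i.i.d. innovations whose log-density is Lipschitz, such as logistic or $t_\nu$ innovations. Discretize into intervals. The transition densities from any two states have a bounded ratio. This remains true for the $r$-step transitions conditional on any sequence of visited intervals, so Doeblin's argument gives (A). The same argument applies to the hidden Markov processes of section 4.

### 2.2 Trees and their risk

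A *tree* $\tau$ is a finite set of words which contains the empty word and all suffixes of its elements. The *context* $c_\tau(\xi)$ is the longest suffix of $\xi$ in $\tau$. The full Markov chain of order $k$ corresponds to the tree $\tau^{(k)}$ of all words of length at most $k$.

Given $X_1,\dots,X_n$, let $n_w$ count the occurrences of $w$ which are followed by a symbol. Let $\hat p(w)$ be the empirical distribution of these symbols. If $n_w=0$, let $\hat p(w)$ be the uniform distribution $p^\circ$. The loss of a tree is

$$L_n(\tau)=\int|\hat p(c_\tau(\xi))-p(\xi)|^2\,dP(\xi).$$

Let $\hat\tau$ be the output of the context algorithm, which is recalled in Appendix A. Throughout, its cutoff satisfies

$$\liminf_{n\to\infty}K_n/\log n>N+1,\qquad K_n=n^{o(1)}.\tag{2.1}$$

This includes the choice $K_n\sim C\log n$, $C>2N+3$, of Bühlmann and Ferrari (2003).

**Definition 2.1** Put

$$R_n^{\rm var}=\inf_\tau\mathbb EL_n(\tau),\qquad R_n^{\rm fix}=\inf_k\mathbb EL_n(\tau^{(k)}),\qquad R_n^{\rm ctx}=\mathbb EL_n(\hat\tau).$$

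For each of these risks, the *learning exponent* is $\sup\{\gamma\in[0,1]:R_n=O(n^{-\gamma})\}$. The three exponents are denoted by $\gamma_{\rm var}$, $\gamma_{\rm fix}$ and $\gamma_{\rm ctx}$.

The infima are over non-random trees and orders, which may depend on $n$ and on the true process.

## 3 The learning exponent

### 3.1 The best tree and the context algorithm

The cost of forgetting everything before the word $w$ is

$$V(w)=\int_{[w]}|p(\xi)-p(w)|^2\,dP(\xi).$$

**Definition 3.1** The *pressure* and its critical value are

$$\Psi(s)=\limsup_{k\to\infty}\frac1k\log\sum_{|w|=k}V(w)^s,\qquad s_*=\inf\Big\{s>0:\sum_wV(w)^s<\infty\Big\}.\tag{3.1}$$

Under (A), the inner sum is $O(\rho^{2ks}N^{k(1-s)})$ for $s\le1$, so that $s_*<1$. If $s_*>0$, then $\Psi$ is finite, convex and strictly decreasing, and $s_*$ is its unique zero.

**Theorem 3.1** *Under (A) and (2.1),*

$$\gamma_{\rm ctx}=\gamma_{\rm var}=1-s_*.$$

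All proofs are in Appendix B.

### 3.2 Comparison with fixed-order chains

We say that there is a *polynomial gain* if, for some $\eta>0$ and all large $n$,

$$R_n^{\rm fix}\ge n^{-(1-s_*)+\eta}.\tag{3.2}$$

By Theorem 3.1, the context algorithm then beats the optimally tuned Markov chain by a power of $n$.

**Theorem 3.2** *Assume (A), and that the upper limit in (3.1) is a finite limit for $0<s\le1$. If, for some constant $\chi$,*

$$\Psi(s)=\log N-\chi s\qquad(0<s\le1),\tag{3.3}$$

*then $\gamma_{\rm fix}=\gamma_{\rm var}$. Otherwise there is a polynomial gain.*

Thus a gain does not require that any branch of the true tree be finite. It comes from the variation of $V(w)$ among words of equal length.

## 4 Hidden Markov processes

Let a stationary Markov chain on $d$ states have a transition matrix $Q$ with positive entries and stationary row vector $\pi$. In state $j$ it emits $x$ with probability $e_j(x)$, and every symbol is emitted by some state. Such processes arise by discretizing a series whose mean or volatility switches between hidden regimes.

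With $A_x=Q\,{\rm diag}(e_j(x))$ and $A_w=A_{w_1}\cdots A_{w_k}$, we have $P(w)=\pi A_w\mathbf 1$. By restricting to an invariant subspace and passing to a quotient, we make this representation *minimal*. That is, the vectors $A_w\mathbf 1$ span the space and the covectors $\pi A_w$ span its dual. Let $\sigma_1\ge\sigma_2$ denote the two largest singular values, with $\sigma_2=0$ in dimension one.

**Theorem 4.1** *For these processes the following statements hold.*

*(i) In the minimal representation,*

$$\Psi(s)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}\Big(\frac{\sigma_2(A_w)^2}{\sigma_1(A_w)}\Big)^s.$$

*(ii) Suppose that $X$ is not a Markov chain of finite order. There is a polynomial gain if $d\le4$, and more generally if some symbol is emitted by at most four states.*

*(iii) Let $d\ge2$, let $Q$ be invertible, and let all $e_j(x)$ be positive. Put $\beta_j=e_j(1)/e_j(0)$. There is a polynomial gain if the ratios $\beta_i/\beta_j$, $i\ne j$, are distinct.*

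*(iv) There is a process of infinite order with $d=5$, $N=2$ and $\gamma_{\rm fix}=\gamma_{\rm var}$.*

The conditions in (iii) hold on an open set of parameters with full Lebesgue measure.

The exception in (iv) comes from symmetric powers. If a $2\times2$ matrix has singular values $s_1\ge s_2$, its $m$th symmetric power has $\sigma_2^2/\sigma_1=s_1^{m-2}s_2^2$. This is a function of the determinant alone exactly when $m=4$, that is, in dimension five.

## 5 Gaussian autoregressions

Consider the stationary process

$$Y_t=aY_{t-1}+\varepsilon_t,\qquad\varepsilon_t\ \text{i.i.d. }\mathcal N(0,1),\tag{5.1}$$

and let $X_t=x$ if $Y_t\in I_x$, where $I_0<\dots<I_{N-1}$ is a partition of the line into intervals of positive length. We call the discretizer *symmetric* if its set of thresholds is symmetric about zero. The balanced discretizer, with thresholds at the population quantiles $i/N$, is symmetric.

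**Theorem 5.1**

*(i) For $0<|a|<1$ and every symmetric discretizer, (A) holds and there is a polynomial gain.*

*(ii) For the sign discretizer $X_t=\mathbb 1_{[Y_t>0]}$ there are absolute constants $\gamma_0>0$ and $C<\infty$ such that, for all $0<a<1$,*

$$\gamma_{\rm ctx}\ge\gamma_0,\qquad\gamma_{\rm fix}\le C\sqrt{1-a}.$$

The reason for (ii) is that every change of sign reduces the influence of the remote past by a fixed factor, whereas a symbol inside a long run reduces it very little. A tree can look back over a given number of sign changes. A fixed-order chain has to use the same depth after long runs and after rapid oscillations.

## 6 Conclusions

Under (A), the context algorithm learns the weights in (1.1) with the best exponent available to any fixed tree. For the processes in Theorem 4.1(ii), (iii) and Theorem 5.1, this exponent is strictly larger than that of fixed-order chains. This supports the use of VLMCs after discretization even when the true tree has no finite branch.

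These results compare tree methods with each other. They are not minimax statements, and a correctly specified parametric model may converge faster. For the nonlinear autoregressions of Example 1, Theorem 3.1 applies, but we have not determined which of them have a polynomial gain.

## Appendix A: The context algorithm

For $y\in\mathcal X$ and a word $w$ with $n_{yw}\ge2$, put

$$\Delta_{yw}=n_{yw}\sum_x\hat p(x|yw)\log\frac{\hat p(x|yw)}{\hat p(x|w)}.$$

**Step 1** Start with the tree of all words $v$ with $n_v\ge2$.

**Step 2** Remove a terminal node $yw$ if $\Delta_{yw}<K_n$, and repeat while this is possible.

The resulting tree $\hat\tau$ consists of the empty word and all suffixes of words $yw$ with $n_{yw}\ge2$ and $\Delta_{yw}\ge K_n$.

## Appendix B: Proofs

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the process and on fixed parameters, but not on $n$, words or trees. Assumption (A) gives

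$$P(vw)\asymp P(v)P(w),\qquad p_*^{|w|}\le P(w)\le(1-p_*)^{|w|},\qquad V(yw)\le V(w)\lesssim\rho^{2|w|}P(w).\tag{B.1}$$

The law of $X$ is the Gibbs measure of a Hölder potential. It is therefore geometrically $\psi$-mixing (Bowen, 1975, Ch. 1): for some $\rho_1<1$ and all events $E,F$ separated by $j$ time points,

$$|P(E\cap F)-P(E)P(F)|\lesssim\rho_1^jP(E)P(F).$$

We also need that, for some $\kappa>0$,

$$\omega(w):=\sup_{\xi\in[w]}|p(\xi)-p(w)|\lesssim V(w)^\kappa.\tag{B.2}$$

To see this, suppose $\omega(w)>0$ and let $j$ be the least integer with $C_0\rho^j\le\omega(w)/2$. Then $j>|w|$. On the cylinder of length $j$ around a maximizing past, the difference is at least $\omega(w)/2$. Hence $V(w)\ge p_*^j\omega(w)^2/4$, which proves (B.2).

### Estimation errors

**Lemma B.1** *Fix $C,D>0$. Let $h$ be a function of $(X_t)_{t\le0}$ which is uniformly within $n^{-2}$ of a function of the last $C\log n$ symbols, and let $h_t$ be its shifts. With probability $1-O(n^{-D})$, a given sum over at most $n$ consecutive times satisfies*

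$$\Big|\sum_t(h_t-\mathbb Eh)\Big|\lesssim\log^2n\,\big(\sqrt{n\mathbb Eh^2}+\|h\|_\infty\big)+n^{-1}.$$

**Proof:** Replace $h$ by its conditional expectation given the last $C\log n$ symbols. This changes the sum by at most $2/n$. Split the times into $O(\log n)$ arithmetic progressions, with gaps so long that the $\psi$-mixing coefficient is at most $1/n$. Along each progression, the joint law of the terms is bounded by $e$ times the product law. Apply Bernstein's inequality to each progression and add the bounds. $\square$

There are polynomially many words of length $O(\log n)$, so the lemma can be used for all of them simultaneously.

For $\delta>0$ define the tree

$$\tau_\delta=\{\emptyset\}\cup\{yw:y\in\mathcal X,\ V(w)>\delta\}.$$

Its contexts are its terminal nodes $v$, and they satisfy $V(v)\le\delta$. For $s>s_*$ and $\delta\le1$, it has $O(\delta^{-s})$ elements.

**Lemma B.2** *Fix $\epsilon\in(0,1)$ and put $\delta=n^{-1+\epsilon}$, $\delta'=n^{-1-\epsilon}$. With probability $1-O(1/n)$:*

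*(a) $n_w\ge nP(w)/2$ whenever $nP(w)\ge n^{\epsilon/2}$, and $P(w)|\hat p(w)-p(w)|^2\le\delta$ for all $w$;*

*(b) $\hat\tau\subseteq\tau_{\delta'}$.*

**Proof:** Let $J_t$ indicate that $w$ immediately precedes time $t$. If $nP(w)\ge n^{\epsilon/2}$, then $|w|=O(\log n)$, and (a) follows from Lemma B.1 applied to $J_t$ and to $J_t(\mathbb 1_{[X_t=x]}-p(x|w))$. For all other words the bound in (a) is trivial.

Two given positions are preceded by the same $j$ symbols with probability at most $(1-p_*)^j$. Hence, with probability $1-O(1/n)$, all repeated words have length at most $L$, for some $L=O(\log n)$.

Consider the observations which follow $w$. Let $\ell_0$ be their log-likelihood under the true probabilities given the infinite past. Let $\ell_1$ be their log-likelihood under $p(w)$. Let $\ell_2$ be their maximal log-likelihood when one distribution is fitted after $yw$ and another after the remaining occurrences of $w$. Then

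$$\Delta_{yw}\le(\ell_2-\ell_0)+(\ell_0-\ell_1).$$

In each of the two groups, the sequential predictor of Krichevsky and Trofimov (1981) comes within $\frac{N-1}2\log n+O(1)$ of the maximal log-likelihood. Fix $y$, a time $t_0$ and a length $j\le L$, and let $w$ consist of the $j$ symbols before $t_0$. Start both predictors at $t_0$. Their joint likelihood ratio against the true probabilities is a nonnegative martingale with mean one. Its final value exceeds $n^{2+\eta}$ with probability at most $n^{-2-\eta}$.

Take a union bound over $y,t_0,j$, and use for each word the time following its first occurrence. For any fixed $\eta>0$ we obtain, with probability $1-O(1/n)$ and simultaneously for all repeated words,

$$\ell_2-\ell_0\le(N+1+\eta)\log n+O(1).$$

The summands $h_t$ of $\ell_0-\ell_1$ satisfy $|\mathbb Eh|+\mathbb Eh^2\lesssim V(w)$, since the transition probabilities are bounded below. By (B.2), $\|h\|_\infty\lesssim V(w)^\kappa$. Lemma B.1 therefore gives $\ell_0-\ell_1=o(1)$ uniformly over $|w|\le L$ with $V(w)\le\delta'$. For these words $\Delta_{yw}<K_n$ by (2.1), which proves (b). $\square$

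If a tree contains no word $yw$, $y\in\mathcal X$, its prediction is constant on $[w]$. Its loss on $[w]$ is then at least $V(w)$. The next lemma bounds the loss when the tree contains $w$.

**Lemma B.3** *For large $n$, if $w\in\tau$ and $|w|\ge\sqrt{\log n}$, the expected loss of $\tau$ on $[w]$ is at least a constant times*

$$\min\Big\{\int_{[w]}|p(\xi)-p^\circ|^2dP(\xi),\ \frac1{n\log^8n}\Big\}.$$

**Proof:** Suppose first that every context $v$ used on $[w]$ has $nP(v)<1/2$. Each is then unobserved with probability at least $1/2$, and the expected loss is at least half the integral.

Otherwise some such $v$ has $\mu=nP(v)\ge1/2$. It is the context on a whole cylinder $[yv]$, and $P(yv)\gtrsim P(v)$. It suffices to show that, for a fixed symbol $x$ and every $b\in[0,1]$,

$$r:=\|\hat p(x|v)-b\|_2\gtrsim\mu^{-1/2}\log^{-4}n.\tag{B.3}$$

Write $p_t$ for the probability of $X_t=x$ given the infinite past. Summing over the times which follow $v$, put

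$$M=\sum(\mathbb 1_{[X_t=x]}-p_t),\qquad H=\sum(p_t-p(x|v)).$$

The martingale $M$ has mean zero and $\|M\|_2\gtrsim\sqrt\mu$. By Lemma B.1, $\|H\|_2\lesssim\rho^{|v|}\sqrt\mu\log^2n+n^{-1}$, and $n_v\lesssim\mu\log^2n$ outside an event of probability $O(n^{-4})$. We have

$$M=n_v(\hat p(x|v)-b)-H+n_v(b-p(x|v)).$$

The first two terms have $L^2$ norm $O(B)$, where $B=r\mu\log^2n+\|H\|_2+n^{-1}$. Taking expectations gives $\mu|b-p(x|v)|\lesssim B$. Hence

$$\sqrt\mu\lesssim\|M\|_2\lesssim B\log^2n.$$

Since $\rho^{|v|}\log^4n\to0$, this implies (B.3). $\square$

### Proof of Theorem 3.1

*Upper bounds.* Fix $s>s_*$ and work on the event of Lemma B.2. Its complement contributes $O(1/n)$ to the risks. By part (a),

$$L_n(\tau_\delta)\le2\delta\,{\rm card}(\tau_\delta)\lesssim\delta^{1-s}.$$

For the context algorithm, compare $\hat c=c_{\hat\tau}(\xi)$ with $v=c_{\tau_\delta}(\xi)$. We have $P(v)\gtrsim\delta$, so $n_v\ge nP(v)/2\ge2$ and $|v|=O(\log n)$.

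If $\hat c$ is a suffix of $v$, every longer suffix of $v$ has $\Delta<K_n$. Pinsker's inequality and the triangle inequality give

$$P(v)|\hat p(\hat c)-\hat p(v)|^2\lesssim K_n\log^2n/n\le\delta.$$

These pasts therefore contribute $O(\delta^{1-s})$ to the loss.

If $\hat c$ is longer than $v$, then $V(\hat c)\le\delta$, and the loss on the pasts with context $\hat c$ is at most $2\delta$. By part (b), there are $O(\delta'^{-s})$ such contexts.

Letting $s\downarrow s_*$ and $\epsilon\downarrow0$ shows that both exponents are at least $1-s_*$.

*Lower bounds.* There is nothing to prove if $s_*=0$. Let $0<s<s_*$. For infinitely many $\zeta=2^{-i}$ there are at least $\zeta^{-s}$ words with $\zeta<V(w)\le2\zeta$, since otherwise the series in (3.1) would converge below $s_*$. Their lengths are $O(\log(1/\zeta))$. Thus at least $\zeta^{-s+o(1)}$ of them have a common length, which is necessarily of order $\log(1/\zeta)$. Their cylinders are disjoint.

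The integral in Lemma B.3 is at least $V(w)$. For $n=1/\zeta$, every tree therefore has expected loss at least $n^{-1-o(1)}$ on each of these cylinders. Hence $\gamma_{\rm var}\le1-s$.

For the largest $n$ with $n^{-1-\epsilon}\ge2\zeta$, Lemma B.2(b) shows that the context algorithm predicts a constant on each of the cylinders, with probability tending to one. Its risk is then at least $\zeta^{1-s+o(1)}$, and so $\gamma_{\rm ctx}\le(1+\epsilon)(1-s)$. Let $s\uparrow s_*$ and $\epsilon\downarrow0$. $\square$

### Proof of Theorem 3.2

Under (3.3), $s_*=\log N/\chi$. Take $k=\lceil\log n/\chi\rceil$. Lemma B.2(a) bounds the risk of $\tau^{(k)}$ by

$$\sum_{|w|=k}V(w)+N^kn^{\epsilon-1}+O(1/n)\le n^{s_*-1+\epsilon+o(1)}.$$

This proves the first assertion.

For the second, we use two lower bounds, valid for $j\ge\sqrt{\log n}$:

$$\mathbb EL_n(\tau^{(k)})\ge\sum_{|w|=j}V(w)\qquad(k\le j),\tag{B.4}$$

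$$\mathbb EL_n(\tau^{(k)})\gtrsim\frac{{\rm card}\{w:|w|=j,\ P(w)\ge1/n\}}{n\log^8n}\qquad(k>j).\tag{B.5}$$

The first is clear. For the second, note that $p(\xi)$ is continuous and, since the pressure is finite, not constant. So $|p(\xi)-p^\circ|$ is bounded away from zero on some cylinder $[z]$. Overwrite the last symbols of each word in (B.5) by $z$. This changes the number of words and their probabilities by bounded factors, and Lemma B.3 gives (B.5).

Suppose that $\Psi$ is differentiable at $s\in(0,s_*)$, and put

$$\chi(s)=-\Psi'(s),\qquad h(s)=\Psi(s)+s\chi(s).$$

For each $\epsilon>0$, the words with $|\log V(w)+j\chi(s)|>\epsilon j$ make an exponentially small relative contribution to $\sum_{|w|=j}V(w)^s$. This follows by comparison with the sums at $s\pm t$ for small $t$. Hence there are sets $W_j\subseteq\mathcal X^j$ with

$${\rm card}(W_j)=e^{jh(s)+o(j)},\qquad V(w)=e^{-j\chi(s)+o(j)},\qquad P(w)\ge\rho^{-2j}e^{-j\chi(s)-o(j)}\tag{B.6}$$

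uniformly for $w\in W_j$. The last bound uses (B.1). By convexity, $\chi$ and $h$ are nonincreasing. Also $s\chi(s)\le h(s)\le\log N$.

*Case 1: $h(s_0)<\log N$ for some $s_0\in(0,s_*)$.* Choose $m\ge2$ with $p_*^{1/m}>\rho$. For $s\in(s_0,s_*)$ and $\theta\in(0,1)$, let $j=\lfloor(1-\theta)\log n/\chi(s)\rfloor$. If $k\le j$, then (B.4) and (B.6) give a risk of at least

$$n^{-(1-\theta)(1-s)-o(1)}.$$

For $k>j$, divide the $j$ positions into $m$ consecutive blocks of nearly equal length. Let $W_j^{(i)}$ consist of all words which agree with some word of $W_j$ outside block $i$. By (B.1), (B.6) and the choice of $m$, these words have probability at least $1/n$ for large $n$. The Loomis–Whitney inequality gives

$$\prod_{i=1}^m{\rm card}(W_j^{(i)})\ge N^j\,{\rm card}(W_j)^{m-1}.$$

Apply (B.5) to the largest of these sets. The risk is at least

$$n^{-1+(1-\theta)(s+\eta_0)-o(1)},\qquad\eta_0=\frac{\log N-h(s_0)}{m\chi(s_0)}>0.$$

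Choose $\theta$ with $(1-\theta)(s_*+\eta_0)>s_*$, and then $s$ close enough to $s_*$. Both bounds now have exponents larger than $s_*-1$, which proves (3.2).

*Case 2: $s_*>0$ and $h=\log N$ wherever it is defined on $(0,s_*)$.* Then $\Psi(s)=\log N-\chi s$ on $(0,s_*]$, with $\chi=\log N/s_*$. If (3.3) fails, convexity gives $\Psi(1)/\chi>s_*-1$.

Take $j=\lfloor(1+\theta)\log n/\chi\rfloor$. For small $\theta>0$, the words of $W_j$ have probability at least $1/n$. The bounds (B.4) and (B.5) then have exponents $(1+\theta)\Psi(1)/\chi$ and $(1+\theta)s_*-1$. Both exceed $s_*-1$ when $\theta$ is small.

*Case 3: $s_*=0$.* Take $j=\lfloor\theta\log n\rfloor$ with $\theta>0$ small. As $\Psi(1)$ is finite, (B.4) is at least $n^{-1/2}$. All words of length $j$ have probability at least $1/n$, so (B.5) is at least $n^{-1+\theta\log N-o(1)}$. $\square$

### A consequence of linear pressure

We use the following result of Feng (2011, Theorem 5.5). Let $\phi\ge0$ be a function on words, positive on some nonempty word, such that for some fixed $m$

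$$\phi(vw)\lesssim\phi(v)\phi(w)\lesssim\max_{|z|\le m}\phi(vzw).\tag{B.7}$$

Then $\Psi_\phi(s)=\lim k^{-1}\log\sum_{|w|=k}\phi(w)^s$ is finite for $s>0$, and there is a stationary ergodic law $\nu_s$ with $\nu_s(w)\asymp\phi(w)^se^{-|w|\Psi_\phi(s)}$.

**Lemma B.4** *If in addition $\Psi_\phi(s)=\log N-\chi s$ on $(0,1]$, then $\phi(w)\asymp e^{-\chi|w|}$.*

**Proof:** We have

$$\sum_{|w|=k}\sqrt{\nu_1(w)N^{-k}}\asymp\sum_{|w|=k}\nu_{1/2}(w)=1.$$

Thus $\nu_1$ is not singular with respect to the uniform i.i.d. law. Both laws are ergodic, so they coincide. $\square$

### Proof of Theorem 4.1

*Step 1: the pressure.* By minimality, a matrix $A$ is determined by the numbers $\pi A_vAA_z\mathbf 1$ with $|v|,|z|\le d$. Hence $\|A_w\|\asymp P(w)$. Likewise, the norm of the exterior square $\wedge^2A_w$ is comparable to the largest absolute $2\times2$ minor of the matrix $(P(vwz))_{|v|,|z|\le d}$. Put

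$$\phi(w)=\frac{\|\wedge^2A_w\|^2}{\|A_w\|^3}=\frac{\sigma_2(A_w)^2}{\sigma_1(A_w)}.$$

For an arbitrary word $v$,

$$p(x|vw)-p(x|w)=\frac{P(vwx)P(w)-P(vw)P(wx)}{P(vw)P(w)}.$$

The numerator is a matrix coefficient of $\wedge^2A_w$ and is $O(P(v)\|\wedge^2A_w\|)$. Hence $V(w)\lesssim\phi(w)$.

Conversely, write

$$P(vwz)=P(vw)\Big(\frac{P(wz)}{P(w)}+\epsilon_{vz}\Big).$$

The minors above are $O(P(w)^2\max|\epsilon_{vz}|)$. By telescoping, $|\epsilon_{vz}|$ is at most the sum of $|p(vwz')-p(wz')|$ over the proper prefixes $z'$ of $z$. By Jensen's inequality, $P(vwz')|p(vwz')-p(wz')|^2\le V(wz')$. Therefore

$$\phi(w)\lesssim\sum_{|z|<d}V(wz),\qquad\|\wedge^2A_w\|\lesssim\rho^{|w|}\|A_w\|^2.\tag{B.8}$$

Monotonicity of $V$ gives $\sum_{|w|=k+i}V(w)^s\le N^i\sum_{|w|=k}V(w)^s$. So the sums of $V(w)^s$ and of $\phi(w)^s$ over $|w|=k$ are comparable. Since $\phi(vw)\lesssim\phi(v)\phi(w)$, their exponential growth rate exists as a limit. This proves (i).

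Bring the matrices $\wedge^2A_x$ into a common block triangular form with irreducible diagonal blocks. For each diagonal block $B$, put $\phi_B(w)=\|B_w\|^2/\|A_w\|^3$. Irreducibility and compactness give

$$\max_{|z|\le\dim B}\|B_vB_zB_w\|\gtrsim\|B_v\|\|B_w\|,$$

so $\phi_B$ satisfies (B.7).

Each block entry of $\wedge^2A_w$ is a sum of polynomially many terms. Each term is a product of boundedly many factors $B_{w'}$, for consecutive subwords $w'$, separated by single off-diagonal blocks. It follows that $\Psi=\max_B\Psi_{\phi_B}$.

If $X$ has infinite order, then $\wedge^2A_w\ne0$ for arbitrarily long words. Some diagonal block is therefore nonzero, $\Psi$ is finite, and Theorem 3.2 applies. In Steps 2 to 4 we assume infinite order and (3.3).

*Step 2: a polynomial identity.* Choose a block $B$ with $\Psi_{\phi_B}(1/2)=\Psi(1/2)$. On $(0,1]$ the function $\Psi_{\phi_B}-\Psi$ is convex and nonpositive, and it vanishes at an interior point. Hence it vanishes identically, and Lemma B.4 gives $\phi_B(w)\asymp e^{-\chi|w|}$. After multiplying all $A_x$ by $e^\chi$, we have

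$$\|B_w\|^2\asymp\|A_w\|^3.\tag{B.9}$$

Apply (B.8) and (B.1) to the powers of a nonempty word $w$. They show that $A_w$ has a simple, positive, strictly dominant eigenvalue. Let $\Pi_w$ be its spectral projection, which has rank one. Taking limits of normalized powers and using (B.1) gives

$$\pi\Pi_wA_z\Pi_{w'}\mathbf 1>0\qquad\text{for all }z\text{ and all nonempty }w,w'.\tag{B.10}$$

Fix a nonempty word $u$ for which the rank $r$ of $A_u$ is minimal. Write $\Pi=\Pi_u=f\ell$, with a column vector $f$ and a row vector $\ell$. Then $\ell A_wf>0$ for all $w$.

By mixing, the powers of $e^{-\chi}\sum_xA_x$ converge to $\mathbf 1\pi$. Since $\pi f\ne0$, the span of the vectors $A_wf$ contains $\mathbf 1$, and so it is the whole space. Similarly, the covectors $\ell A_w$ span the dual.

Let $\Sigma$ be the closure of the set of pairs $(tA_w,t^{3/2}B_w)$ with $t>0$. It is a semigroup on which (B.9) persists. Thus

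$$\mathcal K=\{B':(\Pi,B')\in\Sigma\}$$

is a nonempty compact semigroup which does not contain zero. Every compact semigroup contains an idempotent $E$ such that $E\mathcal KE$ is a group (Numakura, 1952). This compact group preserves a Euclidean norm on the range of $E$. Let $e$ be a unit vector in that range.

Since $\Pi A_w\Pi=(\ell A_wf)\Pi$, the matrix $(\ell A_wf)^{-3/2}EB_wE$ belongs to the group. Hence $|EB_we|^2=(\ell A_wf)^3$. We have found a linear map $\mathcal L$ into a real Euclidean space such that

$$(\ell Af)^3=|\mathcal L(\wedge^2A)|^2\qquad\text{for all }A=A_w.\tag{B.11}$$

Taking $w=u$ shows that $r\ge2$.

*Step 3: a unipotent element.* Let $U$ be the range of $A_u$. By minimality of $r$, the restrictions of the matrices $A_uA_w$ to $U$ are invertible. They form a semigroup $\Gamma$, whose Zariski closure $G$ in $GL(U)$ is a real algebraic group. We claim that $G$ contains a unipotent element other than the identity.

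Suppose not. Then $G$ is reductive with compact semisimple part. It therefore has a subgroup $G_0$ of finite index which is the product of a compact group and a central group $T$ diagonalizable over $\mathbb R$ (Borel and Tits, 1965).

Some power of $A_u|_U$ belongs to $G_0$. On each weight space of $T$, all its eigenvalues have the same modulus. Its dominant eigenvalue is simple, so $\mathbb Rf$ is a whole weight space. Hence this line is fixed by $G_0$ and has a finite orbit under $G$.

For $g\in\Gamma$, the lines $g^j\mathbb Rf$ converge to the dominant eigenline of $g$, by (B.10). As the orbit is finite and $g$ is invertible, that eigenline is $\mathbb Rf$. Thus $A_uA_wf\in\mathbb Rf$ for all $w$. These vectors span $U$, which contradicts $r\ge2$.

*Step 4: degrees.* For fixed words $v,z$, the identity (B.11) holds for $A=A_vgA_uA_z$ whenever $g\in\Gamma$. It is polynomial in $g$, so it holds for all $g\in G$.

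Let $g\in G$ be unipotent and different from the identity, with Jordan blocks of sizes $m_1+1\ge m_2+1\ge\cdots$. Then $g^j$ is a polynomial in $j$ of degree $m_1\ge1$. By the spanning properties in Step 2, we can choose $v,z$ so that $\ell A_vg^jA_uA_zf$ has degree exactly $m_1$.

The $2\times2$ minors of $g^j$ have degree at most $\max(2m_1-2,\,m_1+m_2)$, where the second term is absent if there is only one block. The squared norm of a real vector polynomial has twice its degree. So (B.11) implies

$$m_1\text{ is even},\qquad3m_1\le2\max(2m_1-2,\,m_1+m_2).\tag{B.12}$$

Hence either $m_1\ge4$, or $m_1=2$ and $m_2\ge1$. In both cases $r\ge5$.

*Step 5: parts (ii) and (iii).* If $x$ is emitted by at most four states, then $A_x$ has rank at most four, also in the minimal representation. So $r\le4$, and (3.3) is impossible. This proves (ii).

In (iii), all $A_x$ are invertible and $A_0^{-1}A_1={\rm diag}(\beta_j)$ has distinct entries. A common invariant subspace is thus a coordinate subspace, and by positivity it is trivial. So the original representation is minimal and $U=\mathbb R^d$. By Step 1 the process has infinite order.

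If (3.3) held, the Lie algebra of $G$ would contain a nonzero nilpotent matrix, by Step 3. This algebra is invariant under conjugation by ${\rm diag}(\beta_j)$. The conjugation fixes diagonal matrices and multiplies the off-diagonal matrix units $E_{ij}$ by the distinct numbers $\beta_i/\beta_j\ne1$. Therefore the algebra contains some $E_{ij}$ with $i\ne j$. But $I+E_{ij}\in G$ has $m_1=1$, contrary to (B.12). This proves (iii).

*Step 6: part (iv).* Let

$$M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_0=M\,{\rm diag}(2,1),\qquad M_1=M\,{\rm diag}(1,2).$$

Let $S$ be the fourth symmetric power of $M$ in the monomial basis, indexed by $0,\dots,4$. Its entries are positive. The fourth symmetric powers of $M_0$ and $M_1$ are $S_0=S\,{\rm diag}(2^{4-j})$ and $S_1=S\,{\rm diag}(2^j)$. Let $\lambda$ and $b$ be the Perron eigenvalue and right eigenvector of $S_0+S_1$. Define

$$Q_{ij}=\frac{(S_0+S_1)_{ij}\,b_j}{\lambda b_i},\qquad e_j(1)=1-e_j(0)=\frac{2^j}{2^j+2^{4-j}}.$$

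The matrices $A_x$ are simultaneously conjugate to $S_x/\lambda$. The representation is minimal, by the invariant subspace argument of Step 5. By the calculation following Theorem 4.1,

$$\phi(w)\asymp\lambda^{-|w|}(\det M_w)^2=(36/\lambda)^{|w|}.$$

So the process has infinite order and satisfies (3.3). $\square$

### Proof of Theorem 5.1

The process $(-1)^tY_t$ satisfies (5.1) with coefficient $-a$. For a symmetric discretizer, reflecting every second symbol therefore shows that (A) and the pressure do not depend on the sign of $a$. We assume $a>0$.

We use three known facts.

- A law with a log-concave density relative to $\mathcal N(0,\sigma^2I)$ is the image of that Gaussian law under a 1-Lipschitz map, which is increasing in dimension one (Caffarelli, 2000).
- Given the visited intervals, $(Y_1,\dots,Y_k)$ has a multivariate totally positive density of order two. Hence increasing functions are nonnegatively correlated. Moreover, the conditional law increases stochastically with the intervals and with any coordinate held fixed (Karlin and Rinott, 1980).
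- The variance of $\mathcal N(m,\sigma^2)$ conditioned on a half-line $(c,\infty)$ is increasing in $m$ (Sampford, 1953).

*Step 1: a formula for covariances.* For $|w|=k\ge1$, we condition on $X_1\cdots X_k=w$ and put

$${\rm cov}(w)={\rm Cov}(Y_1,Y_k\mid w),\qquad D(w)=P(w)^2{\rm cov}(w),\qquad\phi(w)=\frac{D(w)^2}{P(w)^3}=P(w)\,{\rm cov}(w)^2.$$

Let $n_k(y)\propto\exp(-y^TJy/2)$ be the density of $(Y_1,\dots,Y_k)$. For two paths $y,y'$, write $g_t=y_t-y_t'$. On the set where $y_t,y_t'\in I_{w_t}$ and $g_t>0$ for all $t$, define the measure

$$d\Lambda_w=n_k(y)n_k(y')\prod_{t<k}\big(1-e^{-ag_tg_{t+1}}\big)\,dy\,dy'.$$

The Cauchy–Binet formula for the $2\times2$ determinants of the transition density gives

$$P(w)^2\,{\rm Cov}(F(Y_1),H(Y_k)\mid w)=\int\big(F(y_1)-F(y_1')\big)\big(H(y_k)-H(y_k')\big)\,d\Lambda_w.\tag{B.13}$$

In particular $D(w)>0$, and $d\mathbb Q_w=g_1g_k\,d\Lambda_w/D(w)$ is a probability measure.

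*Step 2: approximate multiplicativity.* We first bound the second moments under $\mathbb Q_w$. Fix a point in each interval, and let $b$ be the point in $I_{w_t}$. The vector field $(y_t-b,y_t'-b)$ does not point inward on the boundary of the convex domain of $(y_t,y_t')$. Each of the two factors containing $g_t$ has logarithmic derivative at most $1/g_t$. Integration by parts gives

$$\mathbb E_{\mathbb Q_w}\big[(y_t-b)(Jy)_t+(y_t'-b)(Jy')_t\big]\le4.$$

Each diagonal entry of $J$ exceeds the sum of the absolute off-diagonal entries in its row by at least $(1-a)^2$. Let $m=\max_t\mathbb E_{\mathbb Q_w}(y_t^2+y_t'^2)$ and take a maximizing $t$. We obtain $(1-a)^2m\le4+O(\sqrt m)$, so $m\lesssim1$. The same argument with one path bounds $\mathbb E[Y_t^2\mid w]$.

The function $\log(1-e^{-agg'})$ is concave for $g,g'>0$, since it is an increasing concave function of $\log g+\log g'$. So $\mathbb Q_w$ has a log-concave density relative to $n_k\otimes n_k$. By Prékopa's theorem, each pair $(y_t,y_t')$ has a log-concave density relative to $\mathcal N(0,(1-a^2)^{-1}I)$. Since $a(1-a)<1-a^2$, Caffarelli's theorem and the moment bound give

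$$\mathbb E_{\mathbb Q_w}\exp\big(a(1-a)(y_t^2+y_t'^2)/2\big)\lesssim1.\tag{B.14}$$

The analogous bound holds for one path conditioned on $w$.

The transition density relative to the stationary density is

$$M(y,z)=(1-a^2)^{-1/2}e^{ayz-a^2(y^2+z^2)/2}\lesssim e^{a(1-a)(y^2+z^2)/2}.$$

Let $(y,y')$ be the last pair under $\mathbb Q_v$, and let $(z,z')$ be the first pair under an independent $\mathbb Q_w$. Then

$$\frac{D(vw)}{D(v)D(w)}=\mathbb E\Big[M(y,z)M(y',z')\,\frac{1-e^{-a(y-y')(z-z')}}{(y-y')(z-z')}\Big].$$

This is bounded above by (B.14). It is bounded below because the pairs are uniformly tight and the integrand is bounded below on bounded sets. In the same way, $P(vw)/(P(v)P(w))$ is an expectation of $M$ and is bounded above and below. Hence, for nonempty words,

$$P(vw)\asymp P(v)P(w),\qquad\phi(vw)\asymp\phi(v)\phi(w).\tag{B.15}$$

*Step 3: assumption (A) and the pressure.* Put $c_t={\rm Cov}(Y_1,Y_t\mid w)$. Positive correlation has the following consequence. If $S$ is a sum of coordinates and $\alpha\le F'\le\alpha'$ on the range of $S$, then

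$$\alpha\,{\rm Cov}(Y_1,S\mid w)\le{\rm Cov}(Y_1,F(S)\mid w)\le\alpha'\,{\rm Cov}(Y_1,S\mid w).\tag{B.16}$$

Given $w$, the $Y_t$ form a Markov chain. Its transition law from $y$ has a log-concave density relative to $\mathcal N(ay,1)$. The derivative of its mean in $y$ is $a$ times its variance. Therefore

$$c_t\le a\,v_t\,c_{t-1},\qquad v_t:=\sup_{y\in I_{w_{t-1}}}{\rm Var}(Y_t\mid Y_{t-1}=y,w)\le1.\tag{B.17}$$

In particular all $c_t$ are positive, and ${\rm cov}(w)\lesssim a^k$.

Let $F_x(y)=\mathbb P[ay+\varepsilon_1\in I_x]$. By reversibility, for symbols $x,x'$,

$$p(x|x'w)-p(x|w)=\frac{P(w)}{P(x'w)}\,{\rm Cov}(F_{x'}(Y_1),F_x(Y_k)\mid w).$$

By (B.13), this covariance is ${\rm cov}(w)$ times the $\mathbb Q_w$-expectation of a product of two difference quotients. The quotients are bounded. For $x=x'=N-1$ they are positive and bounded below on bounded sets. Thus

$$\max_{x'}|p(x'w)-p(w)|\asymp{\rm cov}(w).$$

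Together with (B.15) and (B.17), this proves (A). Orthogonality of martingale increments now gives

$$V(w)=\sum_v\sum_{x'}P(x'vw)|p(x'vw)-p(vw)|^2\asymp\sum_v\phi(vw)\asymp\phi(w),$$

where the last step uses $\sum_{|v|=k}\phi(v)\lesssim a^{2k}$. So the pressure is a finite limit. By Theorem 3.2 and Lemma B.4, part (i) follows once we find words of equal length with an unbounded ratio of $\phi$.

*Step 4: two words.* Let $w^+$ consist of $k$ copies of the symbol $N-1$. Let $w^\pm$ alternate between $N-1$ and $0$. Write $I_{N-1}=(c,\infty)$, where $c\ge0$ by symmetry.

Consider a time $1<t<k$ with $w_t=N-1$. Given the other coordinates, $Y_t$ has density proportional to

$$e^{-(1+a^2)y^2/2+aSy}\,\mathbb 1_{[y>c]},\qquad S=Y_{t-1}+Y_{t+1}.$$

The derivative of its mean in $S$ is $a$ times its variance, and so it increases with $S$. Let $\theta$ be this derivative at $S=0$. Then $0<\theta\le a/(1+a^2)<1/2$.

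Under $w^+$ we have $S\ge0$, and under $w^\pm$ we have $S\le0$. The times with $w_t=0$ are symmetric. By (B.16),

$$c_t\ge\theta(c_{t-1}+c_{t+1})\ \text{ for }w^+,\qquad c_t\le\theta(c_{t-1}+c_{t+1})\ \text{ for }w^\pm.$$

The ratios $q_t=c_t/c_{t-1}$ lie in $(0,1]$. They satisfy $q_t\ge F(q_{t+1})$ for $w^+$ and $q_t\le F(q_{t+1})$ for $w^\pm$, where $F(q)=\theta/(1-\theta q)$. This map is an increasing contraction of $[0,1]$ into $[\theta,1]$. Its iterates converge geometrically to a fixed point $q_*>0$.

For $w^+$, both $c_1$ and $q_k$ are bounded below, by the same variance monotonicity at the two end points. For $w^\pm$, $c_1$ is bounded above. Multiplying the ratios gives

$${\rm cov}(w^\pm)\lesssim q_*^k\lesssim{\rm cov}(w^+).$$

On the other hand, reflecting every second coordinate shows that

$$\frac{P(w^\pm)}{P(w^+)}=\mathbb E\Big[\exp\Big(-2a\sum_{t<k}Y_tY_{t+1}\Big)\Bigm|w^+\Big].$$

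Under $w^+$ all coordinates are positive, and each exceeds one with probability bounded below, given all the others. So this ratio tends to zero as $k\to\infty$. Hence $\phi(w^\pm)/\phi(w^+)\to0$, which proves (i).

*Step 5: fixed-order chains for the sign discretizer.* Embed $Y$ in a stationary Ornstein–Uhlenbeck process and take an independent copy $Y'$. By Karlin and McGregor (1959), the product in the definition of $\Lambda_w$ is the conditional probability that the two paths do not meet during $[1,k]$.

The polynomial $\psi(y,y')=yy'(y^2-y'^2)$ is harmonic and homogeneous of degree four. Hence $a^{-4t}\psi(Y_t,Y_t')$ is a martingale. Moreover, $\psi$ is positive in the wedge $y>y'>0$ and vanishes on its boundary. Restrict to paths which stay in the wedge throughout $[1,k]$. Optional stopping gives

$$\int g_1\,\psi(y_k,y_k')\,d\Lambda_{w^+}\gtrsim a^{4k}.$$

The left side equals $D(w^+)\,\mathbb E_{\mathbb Q_{w^+}}[y_ky_k'(y_k+y_k')]$, which is $O(D(w^+))$ by (B.14). Therefore

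$$V(w^+)\gtrsim D(w^+)^2\gtrsim a^{8k}.$$

The entropy rate $H$ of $X$ is at least the conditional entropy of $X_1$ given $Y_0$. Considering only $|Y_0|\le1$ shows that $H\ge c_0\sqrt{1-a}$, with an absolute constant $c_0>0$. Put $j=\lceil2\log n/H\rceil$.

For orders $k\le j$, (B.4) gives a risk of at least a constant times $a^{8j}$. For $k>j$, the Shannon–McMillan theorem shows that the last $j$ symbols of an independent past form a word of probability at most $n^{-3/2}$, with probability tending to one. Its context is then unobserved with probability tending to one, and the risk is at least $V(\emptyset)-o(1)$, where $V(\emptyset)>0$. Thus

$$\gamma_{\rm fix}\le\min\{1,\ 16\log(1/a)/H\}\le C\sqrt{1-a}.$$

*Step 6: trees for the sign discretizer.* We first show that $v_t\le\theta_0$ in (B.17) whenever $w_t\ne w_{t-1}$, with an absolute constant $\theta_0<1$.

By symmetry let $Y_{t-1}=y\le0$ and $w_t=1$. The conditional law of $Y_t$ is stochastically largest when $y=0$ and all $i$ remaining symbols equal one. Its density is then proportional to $e^{-z^2/2}h_i(z)$ on $z>0$. Here $h_i(z)$ is the probability that the next $i$ values are positive, starting from $z$.

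The function $h_i$ is nondecreasing and log-concave. Conditioning on the first step gives $h_i(0)\ge\alpha h_i(1)$, with $\alpha=\mathbb P[\varepsilon_1>1]$. Hence

$$1\le h_i(z)/h_i(0)\le\alpha^{-\max(z,1)}\qquad(z>0).$$

It follows that the median of $Y_t$ given $Y_{t-1}=y$ and $w$ is at most an absolute constant $C_1$.

Write this conditional law as the law of $T(Z)$, with $Z$ standard normal and $T\ge0$ increasing and 1-Lipschitz. Since $T(0)\le C_1$, we have $\int_{-C_1-1}^0(1-T')\ge1$. The Gaussian Poincaré inequality yields

$${\rm Var}\,T(Z)\le\mathbb E\,T'(Z)^2\le1-(2\pi)^{-1/2}e^{-(C_1+1)^2/2}=:\theta_0.$$

Consequently, if $w$ consists of $m$ runs, of lengths $l_1,\dots,l_m$, then

$$V(w)\lesssim P(w)\,a^{2|w|}\,\theta_0^{2m}.\tag{B.18}$$

Next, condition on the earlier values and on the start of a new run. Its first value is stochastically dominated in absolute value by $|\varepsilon_1|$. While the run lasts, $|Y|$ is dominated by a Gaussian random walk. By the Sparre Andersen formula, the run has length at least $l$ with conditional probability at most

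$$2\binom{2l}l4^{-l}\le2l^{-1/2}.$$

So its conditional moment of order $\epsilon\le1/4$ is at most $C_2^\epsilon$, with $C_2$ absolute. Fix an absolute $\epsilon\in(0,1/4]$ such that $\theta_1=\theta_0^2C_2^\epsilon<1$.

Use this moment bound for the interior runs of $w$, and use the factor $a^{2|w|}$ in (B.18) to sum over $l_1$ and $l_m$. We obtain

$$\sum_{w\text{ with }m\text{ runs}}V(w)\prod_{i=1}^ml_i^\epsilon\lesssim\theta_1^m.$$

For $s<1$, Hölder's inequality now gives

$$\sum_{w\text{ with }m\text{ runs}}V(w)^s\lesssim\Big[\theta_1^s\Big(\sum_{l\ge1}l^{-\epsilon s/(1-s)}\Big)^{1-s}\Big]^m.$$

The bracket does not depend on $a$ and tends to $\theta_1$ as $s\uparrow1$. Hence there is an absolute $s_0<1$ with $\sum_wV(w)^{s_0}<\infty$ for every $a\in(0,1)$. Theorem 3.1 gives $\gamma_{\rm ctx}\ge1-s_0$, which completes the proof of (ii). $\square$
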